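# The Price of Self-Representation on a Surface of Answers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-DHR problem of Wu, Gao, Agarwal, and Yang summarizes a surface of $n$ answers by $k$ representatives. Each answer is represented by the one with the largest impact on it. A representative can therefore end up represented by another, which Wu et al. read as a sign that $k$ is too large. This paper determines how much of the objective is lost, in the worst case, when that is forbidden and at most $k$ representatives are allowed. For the Gaussian kernel in $\mathbb R^d$ with $d$ fixed, the loss is a factor $\Theta((\log n)^{\gamma_d})$, where $\gamma_1=1/2$, $\gamma_2=7/8$, and $\gamma_{d+2}=1+\gamma_d/2$. In unrestricted dimension, and over general metrics, it is $\Theta(\log^2 n)$. For the constrained Gaussian problem we give a polynomial-time $O(\log^2 n)$-approximation. We also show that, in unrestricted dimension, approximating it within $(\log n)^{2-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

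## 1 Introduction

A system that shows a few answers in place of many tells its user which answers each displayed one stands for. The least a user expects is that a displayed answer stands for itself. In k-median clustering this is automatic. It is not automatic in the k-DHR formulation of Wu et al. [14], where the impact of a representative is its value times a kernel. A tall peak can have more impact on a nearby lower peak than the lower peak has on itself.

Wu et al. turn this into a test for choosing $k$ [14, Section 3.6]. If some representative lies outside its own max-impact region, they conclude that too many have been chosen, and suggest stopping Greedy there. However, such a representative need not be redundant.

**Example 1** (An overshadowed but necessary peak). *On a line with kernel $e^{-(p-s)^2}$, place a peak of value $e^2\Gamma$ at $0$ and a peak of value $\Gamma$ at $1$. The first has impact $e\Gamma>\Gamma$ on the second, so the pair fails the test. Yet the first peak is better by a factor $e^5$ at $-1$, and the second is better by the same factor at $4$. Put $m$ answers of value $1$ very close to $-1$, and about $e^{10}m$ very close to $4$. For $1\ll\Gamma\ll m$, the pair is worth almost twice as much as any set that passes the test.*

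How bad can this get? We call a set that passes the test *self-representing*. The *price of self-representation* is the worst ratio between the best set and the best self-representing set, each with at most $k$ members.

**Existing Methods** The k-DHR objective is monotone and submodular, so Greedy achieves a $(1-1/e)$-approximation [12, 14]. Self-representation is an independence constraint in a graph, to which this guarantee does not extend. Keeping only the best single representative bounds the price by $k$. We know of no earlier bound that improves on this.

**Our Contributions** For the Gaussian kernel, we determine the price up to a constant factor in every fixed dimension (Theorem 3), and also when the dimension or the metric is unrestricted (Theorem 2). On surfaces with at most $n$ points it is $\Theta((\log n)^{\gamma_d})$:

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | unrestricted |
|---|---|---|---|---|---|---|---|
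| $\gamma_d$ | 1/2 | 7/8 | 5/4 | 23/16 | 13/8 | 55/32 | 2 |

The upper bounds hold for every $k$, bandwidth, and range of values. In fixed dimension, the lower bounds hold on full regular grids.

The constraint also changes the complexity of the problem. Unless P = NP, the best polynomial-time approximation ratio in unrestricted dimension is $(\log n)^{2-o(1)}$ (Theorems 1 and 2), whereas it is constant without the constraint.

## 2 The Self-Representing k-DHR Problem

Let $\mathcal D$ be a set of $n\ge3$ points with metric $\delta$, and let $g:\mathcal D\to\mathbb R_{\ge0}$ be not identically zero. Following [14], define
$$\phi_s(p)=g(s)e^{-\delta(p,s)^2},\qquad \Phi_S(p)=\max_{s\in S}\phi_s(p),\qquad \mathcal G(S)=\sum_{p\in\mathcal D}g(p)\Phi_S(p).$$
In $\mathbb R^d$ we take $\delta(p,s)=|p-s|$. A linear change of coordinates puts every Gaussian-Mahalanobis kernel of [14] with $C>0$ in this form.

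Write $f=\ln g$. We say that $t$ *overshadows* $s$ if $\phi_t(s)>\phi_s(s)$, that is, if
$$f(t)-f(s)>\delta(s,t)^2 .$$
A set is *self-representing* if no member overshadows another. This is the condition that $s\in\mathcal D_S(s)$ for all $s\in S$, in the notation of [14].

**(The Self-Representing k-DHR Problem)** *Find a self-representing $S\subseteq\mathcal D$ with $|S|\le k$ that maximizes $\mathcal G(S)$.*

Let $\mathrm{SR}_k$ be this maximum, and let $\mathrm{OPT}_k$ be the maximum over all sets of size at most $k$. The price $P_d(n)$ is the supremum of $\mathrm{OPT}_k/\mathrm{SR}_k$ over all $k$ and all surfaces with at most $n$ points in $\mathbb R^d$. Let $P_\infty(n)=\sup_dP_d(n)$, and put
$$\gamma_d=\begin{cases}2-3\cdot2^{-(d+1)/2}&d\text{ odd},\\[2pt] 2-\tfrac94\cdot2^{-d/2}&d\text{ even}.\end{cases}$$
Hidden constants may depend on $d$ whenever $d$ is fixed.

**Choice of Impact Kernel** For the reciprocal kernel $1/(\delta+C)$, also considered in [14], the price is $1$. Indeed,
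$$(\delta(s,t)+C)(\delta(s,p)+C)\ge C(\delta(t,p)+C).$$
So if $t$ overshadows $s$ under that kernel, then $\phi_t\ge\phi_s$ everywhere, and $s$ can be deleted at no cost. From now on the kernel is Gaussian.

## 3 Lower Bounds

We first generalize Example 1 to many peaks. We then use the generalization for two lower bounds and a hardness result.

### 3.1 From Templates to Surfaces

A *template* consists of distinct *sites* $s_1,\dots,s_N$ and *targets* $p_1,\dots,p_N$ in a Euclidean space, together with reals $f_1,\dots,f_N$. It has *size* at most $L$ if $L\ge1$, $L\ge\ln N$, and $L\ge|f_i|+|p_i-s_i|^2$ for all $i$. Define
$$\sigma_{ij}=\big(f_i-|p_i-s_i|^2\big)-\big(f_j-|p_i-s_j|^2\big),\qquad v(I)=\sum_{i=1}^N\max_{j\in I}e^{-\sigma_{ij}},$$
with $v(\varnothing)=0$. Since $\sigma_{ii}=0$, we have $v(I)\ge|I|$. Expanding the squares gives
$$\sigma_{ij}=f_i-f_j+|s_i-s_j|^2+2\langle p_i-s_i,s_i-s_j\rangle. \tag{1}$$

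**Lemma 1.** *Take a template of size at most $L$, and let $U=e^{7L}$. There is a surface with at most $3U$ points, including the sites, such that $f(s_i)=f_i+2L$ and every $S\subseteq\mathcal D$ satisfies*
$$e^{-1}v(I)\le\mathcal G(S)/U\le 2e\,v(I)+3,\qquad\text{where } I=\{i:s_i\in S\}.$$

*Proof.* For each $i$, add a *plateau* of $\lceil\exp(5L+|p_i-s_i|^2-f_i)\rceil$ new points of value $1$. Place them within $1/(3D)$ of $p_i$, where $D\ge1$ bounds the diameter of the template. Their squared distances to any site then differ from that of $p_i$ by at most $1$. Hence the impacts of the sites in $S$ contribute between $e^{-1}Uv(I)$ and $2eUv(I)$ on the plateaus.

There are at most $2Ne^{6L}\le2U$ plateau points, and a representative on a plateau adds at most $1$ at each of them. Sites have value at most $e^{3L}$, so the terms of $\mathcal G$ indexed by sites total at most $Ne^{6L}\le U$. □

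Suppose that a template satisfies
$$|f_i-f_j|>|s_i-s_j|^2\ \text{ for all } i\ne j,\qquad \sum_i e^{-\sigma_{ij}}=O(1)\ \text{ for all } j. \tag{2}$$
A self-representing set of any size then contains at most one site, and has value $O(U)$. The set of all sites has value $\Omega(NU)$. So the price is $\Omega(N)$ on a surface with $\log n=O(L)$.

### 3.2 Unrestricted Dimension

**Lemma 2.** $P_\infty(n)=\Omega(\log^2n)$.

*Proof.* For a positive integer $b$, let $N=b^4$. In $\mathbb R^N$, with standard basis $\mathbf e_1,\dots,\mathbf e_N$, set
$$s_i=\frac1b\sum_{t\le i}\mathbf e_t,\qquad f_i=i(b^{-2}+b^{-4}),\qquad p_i=s_i+b\Big(\sum_{t\le i}\frac{\mathbf e_t}{i-t+1}-\sum_{t>i}\frac{\mathbf e_t}{t-i}\Big).$$
The size is $O(b^2)$, and $|s_i-s_j|^2=|i-j|/b^2<|f_i-f_j|$ for $i\neq j$. The inner product in (1) is the harmonic number of order $|i-j|$. Therefore $\sigma_{ij}\ge2\ln(1+|i-j|)-1$, and (2) holds. □

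### 3.3 Fixed Dimension

Condition (2) asks for many sites along a curve on which $f$ grows at least as fast as squared distance. In fixed dimension, we spend one coordinate on the largest scales, and a fresh pair of coordinates on each successive range of smaller scales.

Write $[m]=\{0,\dots,m-1\}$. When $m$ is a power of two, the Hilbert curve gives a bijection $\mathsf H:[m]^2\to[m^2]$ such that $|a-a'|^2=O(|\mathsf H(a)-\mathsf H(a')|)$, with an absolute constant [6].

**Lemma 3.** *For fixed $d$, $P_d(n)=\Omega((\log n)^{\gamma_d})$, even when $\mathcal D$ is a full cubic grid of suitable mesh.*

*Proof.* Let $h=\lfloor d/2\rfloor$, and let $b$ be a power of $2^{2^{h+1}}$. For $1\le l\le h$, put
$$N_l=b^{3/2^{l+1}},\qquad\rho_l=N_l/b.$$
Also put $\rho_0=\sqrt b$. Then $N_l\rho_l=\rho_{l-1}$.

Index the template by tuples $a=(a_0,\dots,a_h)$ with $a_0\in[b]$ and $a_l\in[N_l]^2$. If $d$ is even, restrict $a_h$ to $[N_h]\times\{0\}$ and omit its zero coordinate from the vectors below. There are $b^{4-3\cdot2^{-h}}$ indices for odd $d$, and $b^{4-(9/2)2^{-h}}$ for even $d$. In both cases $N=b^{2\gamma_d}$. Define
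$$z=(\rho_1a_1,\dots,\rho_ha_h)\in\mathbb R^{d-1},\qquad \psi=\rho_0^2a_0+\sum_{l=1}^h3^{-l}\rho_l^2\,\mathsf H(a_l)\in[0,b^2].$$

Suppose $a$ and $a'$ first differ at position $l$. The later positions contribute at most $\frac12 3^{-l}\rho_l^2$ to $|\psi-\psi'|$, which is at most half the contribution of position $l$. They contribute $O(\rho_l^2)$ to $|z-z'|^2$. Together with the property of $\mathsf H$, this gives
$$|z-z'|^2=O(|\psi-\psi'|). \tag{3}$$

For a constant $K\ge1$ chosen below, set
$$x=\frac{\psi}{b}+\frac1{Kb}\sum_{l\ge1}(1-\rho_l^2)|a_l|^2,$$
$$f_a=K\psi,\qquad s_a=(x,z),\qquad p_a=\Big(x-\frac{Kb}2,\ \frac{a_1}{\rho_1},\dots,\frac{a_h}{\rho_h}\Big).$$

*The sites conflict.* The sum defining $x$, viewed as a function of $z$, has gradient $O(\max_l N_l/\rho_l)=O(b)$. Hence
$$|x-x'|\le|\psi-\psi'|/b+O(|z-z'|).$$
Using (3) and $|\psi-\psi'|\le b^2$, we get $|s_a-s_{a'}|^2\le K_0|\psi-\psi'|$ for some $K_0\ge1$ independent of $K$. With $K=2K_0$,
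$$|f_a-f_{a'}|\ge2|s_a-s_{a'}|^2.$$
Distinct sites are at least $1/b$ apart, since either $z\ne z'$, or $x-x'$ is a nonzero integer.

*Each site serves few targets.* The choice of $x$ gives $|s_a|^2-f_a=x^2-Kbx+\sum_{l\ge1}|a_l|^2$. Substituting this into the definition of $\sigma$ yields
$$\sigma_{aa'}=(x-x')^2+\sum_{l\ge1}|a_l-a_l'|^2 .$$
For fixed $a_1,\dots,a_h$, the value $x$ runs through a progression of step $1$. So $\sum_ae^{-\sigma_{aa'}}\le(1+\sqrt\pi)^d$, and (2) holds.

*Passing to a grid.* The template has diameter $O(b)$ and size at most $L=\Theta(b^2)$. Cover its unit neighborhood by a cubic grid of mesh $e^{-K'L}$, for a large constant $K'$. Round the sites to the grid; the margins above preserve (2). Choose the plateaus of Lemma 1 on the grid, and give all remaining grid points value $0$. The grid has $e^{O(b^2)}$ points. Consecutive admissible values of $b$ differ by a constant factor, so the bound holds for all $n$. □

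### 3.4 NP-Hardness of Approximation

We use two known results.

- For every $\eta>0$, it is NP-hard to distinguish graphs with an independent set of density at least $1/4$ from graphs in which every independent set has density at most $\eta$ [9, 10].
- For every $\eta>0$, one can construct in polynomial time, on any given vertex set, a regular multigraph of constant degree whose nontrivial normalized eigenvalues are at most $\eta$ in absolute value. The fraction of its $t$-vertex walks that stay in a set of density $\mu$ is at most $(\mu+\eta)^{t-1}$. It is at least $\mu(\mu-2\eta)^{t-1}$ if $\mu>6\eta$ [1, 7].

**Theorem 1.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{SR}_k$ within $(\log n)^{2-\varepsilon}$ for the Gaussian kernel in Euclidean space of unrestricted dimension.*

*Proof.* Choose $\eta\le1/40$ so small that $\zeta=\ln5/\ln(1/(2\eta))\le\varepsilon/4$. Let $G$ be an instance of the gap problem above with $\nu$ vertices, where $\nu$ is large. Put
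$$b=\lfloor\sqrt{\ln\nu}/\ln\ln\nu\rfloor,\qquad q=b^4 .$$

*A colored graph.* Let $t$ be least with $(2\eta)^{t-1}\le1/q$. Form the derandomized product $G'$ of [1]. Its vertices are the $t$-vertex expander walks on $V(G)$, and two distinct walks are adjacent if their union is not independent in $G$. An independent set of two or more walks has an independent union. So the largest independent density in $G'$ is at least $5^{-t}\ge q^{-\zeta}/25$ in the first case, and at most $1/q$ in the second.

Let $G''$ have vertices $(w,c)$ with $w\in V(G')$ and $c\in\{1,\dots,q\}$. Join $(w,c)$ and $(w',c')$ if $w,w'$ are adjacent and $c\ne c'$. In an independent set of $G''$, the walks that occur with at least two colors are independent in $G'$. Hence the largest independent density in $G''$ is at least $q^{-\zeta}/25$ or at most $2/q$, respectively. The graph has $N=\nu^{O(1)}$ vertices, properly colored by their second coordinates $c_1,\dots,c_N$.

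*The template.* Let $\varsigma_{ii}=0$. For $i\ne j$, let $\varsigma_{ij}=1$ if $i,j$ are adjacent in $G''$, and $\varsigma_{ij}=-1$ otherwise. Take vectors $v_1,\dots,v_N$ with
$$\langle v_i,v_j\rangle=\Big(\min(c_i,c_j)-\tfrac18\mathbf 1_{c_i=c_j}\Big)+\Big(\tfrac1{16}\mathbf 1_{i=j}+\frac{\varsigma_{ij}}{32N}\Big).$$
Such vectors exist because both brackets are positive semidefinite. The second is diagonally dominant. For the first, the positive definite $q\times q$ matrix $(\min(c,c'))$ has a tridiagonal inverse with absolute row sums at most $4$, so its eigenvalues are at least $1/4$.

Set
$$s_i=\tfrac1b\big(v_i,\tfrac14\mathbf e_i\big),\qquad f_i=c_i/b^2,\qquad p_i=s_i+\big(0,(2b\ln q)\,\mathbf e_i\big).$$
For $i\ne j$,
$$b^2|s_i-s_j|^2=|c_i-c_j|+\tfrac14\mathbf 1_{c_i=c_j}-\frac{\varsigma_{ij}}{16N}.$$
Thus a set of sites is self-representing exactly when it is independent in $G''$. By (1), $\sigma_{ij}\ge\ln q-1$ for $i\ne j$, so
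$$|I|\le v(I)\le|I|+eN/q.$$

The size of the template is $O(\ln N+b^2\ln^2q)=O(\ln\nu)$. Lemma 1 therefore gives a surface with $\nu^{O(1)}$ points. All comparisons between sites have inverse-polynomial margins, so the construction can be rounded to rationals in polynomial time.

With $k=N$, the value $\mathrm{SR}_k$ is $\Omega(UNq^{-\zeta})$ in the first case and $O(UN/q)$ in the second. The ratio is $\Omega(q^{1-\zeta})$, which exceeds $(\log n)^{2-\varepsilon}$ for large $\nu$. □

## 4 Algorithms

Both upper bounds start from an arbitrary set of representatives. They thin it, split what remains into self-representing sets, and keep the best part. The first procedure, Split, works in any metric. Its refinement Split⁺ uses fewer parts in fixed dimension.

### 4.1 The Split Algorithm

Normalize $\max g=1$, and put $b=\sqrt{\ln n}\geq1$. Given $S$, assign each $p\in\mathcal D$ to one representative $s$ of maximum impact. Call $p$ a *client* of $s$ if $g(p)\phi_s(p)\ge1/n$. Let $S'$ be the set of representatives that have clients. For every client $p$ of $s$,
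$$\delta(p,s)\le b\qquad\text{and}\qquad -b^2\le f(s)\le0. \tag{4}$$
A set $T\subseteq S'$ is a *$\kappa$-cover* if $\Phi_T(p)\ge\Phi_S(p)/\kappa$ at every client $p$.

**Lemma 4.** *Suppose a $\kappa$-cover is partitioned into $\chi$ self-representing sets. Then one of these sets, or the singleton consisting of a highest point of the surface, has value at least $\mathcal G(S)/(1+\kappa\chi)$.*

*Proof.* Points that are not clients contribute at most $1$ in total. Hence $\mathcal G(S)\le1+\kappa\sum_i\mathcal G(T_i)$, where the $T_i$ are the parts. The singleton has value at least $1$. □

The last step uses a feature particular to k-DHR: the same function $g$ weights the answers and scales the representatives.

Split works as follows.

a. Scan $S'$ by decreasing value. Add a representative to $T$ unless it is at distance less than $1/b$ from one already added.

b. Partition $T$ according to $\lfloor b^2f\rfloor$.

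c. Return the best of these parts and the singleton of Lemma 4.

**Theorem 2.** *For the Gaussian kernel of any metric, Split returns a self-representing set of size at most $|S|$ and value $\Omega(\mathcal G(S)/\log^2n)$. Consequently $P_\infty(n)=\Theta(\log^2n)$, and Greedy followed by Split is an $O(\log^2n)$-approximation for self-representing k-DHR.*

*Proof.* Each $s\in S'$ has some $t\in T$ with $\delta(s,t)<1/b$ and $g(t)\ge g(s)$. At a client $p$ of $s$, (4) gives $\delta(p,t)^2\le\delta(p,s)^2+3$. So $T$ is an $e^3$-cover.

Two members of one part satisfy $|f(s)-f(t)|<b^{-2}\le\delta(s,t)^2$, so every part is self-representing. By (4), there are at most $b^4+2$ parts, and Lemma 4 gives the first claim. The others follow from Lemma 2 and from the $(1-1/e)$ guarantee of Greedy against $\mathrm{OPT}_k\ge\mathrm{SR}_k$. □

Split takes $O(kn)$ arithmetic operations and evaluations of $\delta$, $\exp$, and $\ln$.

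### 4.2 From Split to Split⁺

Now let $\mathcal D\subset\mathbb R^d$ with $d$ fixed. We construct an $O(1)$-cover with only $O(b^{2\gamma_d})$ parts. Split separates all representatives at the single scale $1/b$. Split⁺ instead chooses a scale for each representative, according to the shape of the region where it is nearly best. We use Split⁺ only to bound the price, and do not analyze its running time.

**Blocks** For $s\in S'$, let $p_s$ be its farthest client, and put $u_s=p_s-s$. The *class* of $s$ is the least $\beta\in\{1,2,4,\dots\}$ with $\beta\ge|u_s|$. By (4), $\beta\le2b$. For $s,t$ of class $\beta$, the inequalities $\phi_s(p_s)\ge\phi_t(p_s)$ and $\phi_t(p_t)\ge\phi_s(p_t)$ give
$$|f(s)-f(t)|\le|s-t|^2+2\beta|s-t|. \tag{5}$$
A *block* is the set of class-$\beta$ representatives in one cube of the grid of side $\beta$. By (5), $f$ varies by $O(\beta^2)$ on a block.

**Lemma 5.** *Let $R=2b/\beta$. The blocks of class $\beta$ can be colored with $O(R^{\min(2,d-1)})$ colors so that no member of a block overshadows a member of another block of the same color.*

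*Proof.* Divide lengths by $\beta$ and $f$ by $\beta^2$. Choose one member of each block as its *anchor*.

For the bound $O(R^2)$, color a block by $\lfloor f\rfloor$ at its anchor and by the coordinates of its cube modulo a large constant. Members of different blocks of one color have $f$-values within $O(1)$. The modulus can be chosen so that their squared distance is larger than this.

For the bound $O(R^{d-1})$, fix a block with anchor $o$. Suppose one of its members is overshadowed by a member of the block with anchor $o'$. Put $D'=|o'-o|$. By (4) and (5),
$$D'=O(R),\qquad f(o')-f(o)=D'^2+O(D'+1).$$
Cover space by $O(R^{d-1})$ cones with apex $o$ and angular diameter at most $1/R$. If two such anchors $o',o''$ lie in one cone and $D'\ge D''$, then $|o'-o''|\le D'-D''+O(1)$. Applying (5) to them gives
$$D'^2-D''^2\le(D'-D'')^2+O(D'+1),$$
so $D''(D'-D'')=O(D'+1)$. One of the two factors is at least $D'/2$, so the other is $O(1)$.

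Thus $o''$ is within $O(1)$ of $o$ or of $o'$, and each cone contains $O(1)$ such anchors. The directed graph of overshadowing between blocks therefore has in-degree $O(R^{d-1})$. Every subgraph has a vertex of total degree $O(R^{d-1})$, and greedy coloring completes the proof. □

**Thinning a Block** Fix a block $X$ of class $\beta$, and put the origin at one of its members. The ball $W$ of radius $(\sqrt d+1)\beta$ about the origin contains $X$ and its clients. For $s\in X$, define
$$\ell_s(p)=\ln\phi_s(p)+|p|^2=f(s)-|s|^2+2\langle p,s\rangle,\qquad \mathrm{gap}_s=\max_{t\in X}\ell_t-\ell_s .$$
The function $\mathrm{gap}_s$ is convex and nonnegative, and it vanishes at the clients of $s$. So
$$V_s=\{p\in W:\mathrm{gap}_s(p)\le1\}$$
is a convex body with nonempty interior that contains these clients.

By John's theorem [8], there are a point $q_s$ and an origin-centered ellipsoid $E_s$ with
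$$q_s+E_s\subseteq V_s\subseteq q_s+dE_s.$$
Let $\|\cdot\|_s$ be the norm with unit ball $E_s$, and put $\Delta_{st}=2\langle q_s-q_t,s-t\rangle$.

**Lemma 6.** *For $s,t\in X$ and $z,z'\in V_s\cup V_t$, the quantities $|\ell_s(z)-\ell_t(z)|$, $\|z-z'\|_s$, and $\|z-z'\|_t$ are all $O(\max(1,\Delta_{st}))$.*

*Proof.* Write $\Delta=\max(1,\Delta_{st})$. The affine function $A=\ell_s-\ell_t=\mathrm{gap}_t-\mathrm{gap}_s$ is at least $-1$ on $V_s$ and at most $1$ on $V_t$. Since $A(q_s)-A(q_t)=\Delta_{st}$, we have $-1\le A(q_s)\le\Delta+1$.

The linear part of $A$ is therefore at least $-(\Delta+2)$ on $E_s$. As $E_s$ is symmetric, its absolute value there is at most $\Delta+2$. Hence $|A|=O(\Delta)$ on $V_s$, and likewise on $V_t$.

It follows that $\mathrm{gap}_s(z)\le1+|A(z)|=O(\Delta)$. By convexity, $p_s+(z-p_s)/\max(1,\mathrm{gap}_s(z))$ lies in $V_s$. Since $V_s$ has $\|\cdot\|_s$-diameter at most $2d$, we get $\|z-p_s\|_s=O(\Delta)$. The triangle inequality and symmetry finish the proof. □

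Let $T\subseteq X$ be maximal subject to $\Delta_{st}\ge1$ for all distinct $s,t\in T$. Every $s\in X$ has some $t\in T$, possibly $s$ itself, with $\Delta_{st}<1$. By Lemma 6, $\phi_t=\Omega(\phi_s)$ on $V_s$. So the union of the sets $T$ over all blocks is an $O(1)$-cover.

**Packing** Let $B$ be the unit ball, let $E_s^\circ$ be the polar of $E_s$, and put $F_s=E_s^\circ\cap B$. Fix a small constant $c=c(d)\in(0,1]$. A *perturbation* of $s\in T$ is a pair
$$p=q_s+c(\alpha-\tau u_s),\qquad x=s+c\,\xi,\qquad\text{with }\alpha\in E_s,\ \xi\in F_s,\ \tau\in[0,1].$$
Its *level* is $\lambda=f(s)-2c\langle u_s,\xi\rangle$.

The next lemma says that perturbations of distinct representatives remain strictly monotone. At nearly equal levels, this survives even the long displacement $c\tau u_s$.

**Lemma 7.** *For sufficiently small $c$, the following holds. Let $(p,x)$ and $(p',x')$ be perturbations of distinct $s,t\in T$. If (a) $\tau=\tau'=0$, or (b) $|\lambda-\lambda'|\le1$, then $\langle p-p',x-x'\rangle>0$. In particular, $p/\beta+x/r\ne p'/\beta+x'/r$ for every $r>0$.*

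*Proof.* Let $\Delta=\Delta_{st}\ge1$ and $A=\ell_s-\ell_t$. Put $\bar p=q_s+c\alpha\in V_s$ and $\bar p'=q_t+c\alpha'\in V_t$. Then
$$2\langle\bar p-\bar p',x-x'\rangle=\Delta+2c\langle\alpha-\alpha',s-t\rangle+2c\langle\bar p-\bar p',\xi-\xi'\rangle .$$
We have $2\langle\alpha,s-t\rangle=A(q_s+\alpha)-A(q_s)$ and $|\langle\bar p-\bar p',\xi\rangle|\le\|\bar p-\bar p'\|_s$, and similarly for $\alpha'$ and $\xi'$. By Lemma 6, the right side is at least $\Delta-O(c\Delta)$. This proves (a).

For (b), use
$$\langle p-p',x-x'\rangle=\langle\bar p-\bar p',x-x'\rangle-c\tau\langle u_s,x-x'\rangle-c\tau'\langle u_t,x'-x\rangle .$$
By symmetry, it suffices to bound $\langle u_s,x-x'\rangle$ from above by $O(\Delta)$. The identities
$$A(p_s)=f(s)-f(t)+2\langle u_s,s-t\rangle+|s-t|^2,\qquad u_s=u_t+(p_s-p_t)-(s-t)$$
give
$$2\langle u_s,x-x'\rangle=A(p_s)+(\lambda'-\lambda)-2c\langle p_s-p_t,\xi'\rangle+\big(2c\langle s-t,\xi'\rangle-|s-t|^2\big).$$
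The first and third terms are $O(\Delta)$ by Lemma 6. The second is at most $1$, and the last is at most $c^2|\xi'|^2\le1$.

Finally, $p/\beta+x/r=p'/\beta+x'/r$ would force $\langle p-p',x-x'\rangle\le0$. □

By (a), the sets $q_s+s+c(E_s+F_s)$ for $s\in T$ are disjoint. They lie in a ball of radius $O(\beta)$. Along a principal semi-axis of $E_s$ of length $a$, the body $F_s$ extends to $\min(1,1/a)$, and $E_s+F_s$ extends to at least $\max(1,a)$. Inscribing cross-polytopes gives $\operatorname{vol}(E_s+F_s)\operatorname{vol}(F_s)=\Omega(1)$. Therefore
$$\sum_{s\in T}\frac1{\operatorname{vol}F_s}=O(\beta^d). \tag{6}$$
If $\beta=1$, then $|T|=O(1)$, and we split $T$ into singletons. Assume from now on that $\beta\ge2$, so that $\beta/2<|u_s|\le\beta$.

We describe the shape associated with $s$ by $d$ numbers. Let $H_s=u_s^\perp$. Let $a_1,\dots,a_{d-1}$ be the semi-axes of the orthogonal projection of $E_s$ onto $H_s$. The polar of this projection within $H_s$ is $E_s^\circ\cap H_s$. Define $y_i=y_i(s)\le1$ and $w_s\in(0,1]$ by
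$$\beta^{1-y_i}=\max(1,a_i),\qquad w_s=\max_{\xi\in F_s}\frac{\langle u_s,\xi\rangle}{|u_s|}.$$

Let $J=\lceil d/2\rceil$. For $1\le m\le J$, put
$$\theta_m=3/2^m,\qquad r_m=\beta^{\theta_m-1},\qquad \Lambda_m(y)=\min\{y,\max(0,\theta_m-y)\}.$$
Thus $r_1=\sqrt\beta$, and $r_m<1$ for $m\ge2$. An *$m$-cell* consists of the members of $T$ that lie in one cube of the grid of side $r_m$ and share one value of $\lfloor f/r_m^2\rfloor$. Define the weights
$$\omega_0(s)=\frac1{\beta w_s}\prod_{i<d}\beta^{-y_i},\qquad \omega_1(s)=w_s\prod_{i<d}\beta^{-\Lambda_1(y_i)},\qquad \omega_m(s)=\prod_{i<d}\beta^{-\Lambda_m(y_i)}\quad(m\ge2).$$

**Lemma 8.** *The sum of $\omega_0$ over $T$ is $O(1)$. For $m\ge1$, the sum of $\omega_m$ over any $m$-cell is $O(1)$.*

*Proof.* By the Brunn–Minkowski inequality, the central section of a symmetric convex body is the largest among parallel sections. Hence
$$\operatorname{vol}F_s\le2w_s\operatorname{vol}_{d-1}(F_s\cap H_s)=O\Big(w_s\prod_{i<d}\beta^{y_i-1}\Big).$$
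The first claim now follows from (6).

Fix an $m$-cell, and write $r=r_m$. For a member $s$ and a vector $\xi_0\in\frac12F_s$, consider the perturbations of $s$ with
$$\xi\in\xi_0+\tfrac12(F_s\cap H_s\cap rB).$$
They all have level $f(s)-2c\langle u_s,\xi_0\rangle$. Let $Z_s(\xi_0)$ be the set of their images $p/\beta+x/r$.

This set is the Minkowski sum of a segment parallel to $u_s$, of length at least $c/2$, and a translate of
$$\frac c\beta E_s+\frac c{2r}(F_s\cap H_s\cap rB).$$
Projecting the latter onto $H_s$ and inscribing a cross-polytope gives
$$\operatorname{vol}Z_s(\xi_0)=\Omega\Big(\prod_{i<d}\Big(\frac{a_i}\beta+\frac{\min(1,r,1/a_i)}r\Big)\Big)=\Omega\Big(\prod_{i<d}\beta^{-\Lambda_m(y_i)}\Big). \tag{7}$$
For the last step, if $a_i\ge1$, the two summands are $\beta^{-y_i}$ and $\beta^{-\max(0,\theta_m-y_i)}$. If $a_i<1$, then $y_i=1$, and the second summand is $\min(1,1/r)=\beta^{-\Lambda_m(1)}$.

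Suppose $m\ge2$, and take $\xi_0=0$. The levels within the cell differ by less than $r^2\le1$. By Lemma 7(b), the sets $Z_s(0)$ are disjoint. They lie in one ball of radius $O(1)$, because $|p|=O(\beta)$ and $x$ is within $r$ of the cell's cube. So (7) proves the claim.

Suppose $m=1$, and fix a real $\lambda$. Each member with $|f(s)-\lambda|\le c\beta w_s/2$ has some $\xi_0\in\frac12F_s$ of level exactly $\lambda$. The corresponding sets $Z_s(\xi_0)$ are disjoint. They again lie in one ball of radius $O(1)$, since $|x-s|\le1\le r$. Hence
$$\sum_{s\text{ in the cell}:\ |f(s)-\lambda|\le c\beta w_s/2}\ \prod_{i<d}\beta^{-\Lambda_1(y_i)}=O(1).$$
The left side vanishes for $\lambda$ outside an interval of length $2\beta$. Integrating over $\lambda$ and dividing by $c\beta$ proves the claim. □

**Choosing a Scale** No single weight is large for every shape. However, every shape makes at least one of them large enough.

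**Lemma 9.** *The set $T$ can be partitioned into $O(\beta^{2\gamma_d})$ self-representing sets.*

*Proof.* Let $\pi_0=\omega_0$, and for $m\ge1$ let
$$\pi_m=(r_m/\beta)^2\omega_m=\beta^{-(4-2\theta_m)}\omega_m.$$
We claim that each $s\in T$ has an index $m$ with $\pi_m(s)\ge\beta^{-2\gamma_d}$.

Put $\mu_0=2^{-J}$, and $\mu_m=2^{m-1-J}$ for $1\le m\le J$. These numbers sum to $1$, and $\sum_{m<l}\mu_m=\mu_l$ for $l\ge1$. Given $y\le1$, let $l\le J$ be the largest index with $\theta_l\ge y$. Then $\Lambda_m(y)=0$ for $m>l$, so
$$\mu_0y+\sum_{m=1}^J\mu_m\Lambda_m(y)\le\mu_ly+\mu_l(\theta_l-y)=\tfrac32\,2^{-J}.$$
Since $\mu_0=\mu_1$, the factor $w_s$ cancels from the weighted geometric mean of the $\pi_m(s)$. Thus
$$\begin{aligned}-\log_\beta\prod_{m=0}^J\pi_m(s)^{\mu_m}&\le\mu_0+\sum_{m=1}^J\mu_m(4-2\theta_m)+\tfrac32(d-1)2^{-J}\\&=4-\tfrac32(2J+3-d)\,2^{-J}=2\gamma_d .\end{aligned}$$
This proves the claim. Assign each $s$ to one such index.

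By Lemma 8, only $O(\beta^{2\gamma_d})$ members are assigned to $0$. Make each a singleton.

For $m\ge1$, each $m$-cell has $O(\beta^{2\gamma_d}r_m^2/\beta^2)$ members assigned to $m$. Number them consecutively within the cell. Label each by $m$, its number, its value $\lfloor f/r_m^2\rfloor$, and the parities of the coordinates of its cube. Since $f$ varies by $O(\beta^2)$ on the block, there are $O(\beta^{2\gamma_d})$ labels.

Two members with the same label lie in distinct cubes of equal parities. Hence $|f(s)-f(t)|<r_m^2\le|s-t|^2$, and each label defines a self-representing set. □

**Theorem 3.** *For the Gaussian kernel in any fixed dimension $d\ge1$,*
$$P_d(n)=\Theta\big((\log n)^{\gamma_d}\big).$$

*Proof.* The lower bound is Lemma 3. For the upper bound, let $S$ attain $\mathrm{OPT}_k$, and thin every block. Group the survivors by their class, the color of their block in Lemma 5, and the index of their part within the block. Each group is self-representing. The number of groups is
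$$\sum_{\beta=1,2,4,\dots;\ \beta\le2b}O\Big(\beta^{2\gamma_d}(2b/\beta)^{\min(2,d-1)}\Big).$$
Since $2\gamma_d>\min(2,d-1)$ for every $d$, this geometric sum is $O(b^{2\gamma_d})=O((\log n)^{\gamma_d})$. The survivors form an $O(1)$-cover, so Lemma 4 completes the proof. □

### 4.3 Discussion

The lower bounds apply to any method that stops when the test of [14] first fails. The last set that passed is self-representing, and so is the newly added singleton. Their union therefore has value at most $2\,\mathrm{SR}_k$. The upper bounds concern the best self-representing set, and give no guarantee for stopping at the first failure. A user who wants a guarantee can let Greedy finish and then apply Split.

These are worst-case statements. The surfaces of Section 3 have tall isolated peaks beside dense low plateaus, and we make no claim about how often real data has this form.

## 5 Related Work

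**Representatives and exemplars** The objective, the self-representation test, and the use of power diagrams for max-impact regions come from Wu et al. [14]. It is classical that a site of a power diagram can lie outside its own cell [3]. Affinity propagation [5] requires each exemplar to be assigned to itself. That requirement constrains the assignment, whereas ours constrains which representatives can coexist.

**Convex approximation** The map $(p,x)\mapsto p+x$ on a monotone set is Minty's parametrization [11]. Packing its images is closely related to Dudley's method for approximating convex bodies [4]. The closest technical antecedent is the work of Arya, Arya, da Fonseca, and Mount [2]. They relate caps of a convex body to caps of its polar, and obtain volume-sensitive bounds on the number of disjoint Macbeath regions. Our thinning step and inequality (6) adapt this circle of ideas. The exponents $\gamma_d$ need further ingredients: packing along level sets of $f$ (Lemmas 7(b) and 8), and balancing several scales (Lemma 9).

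**Lower-bound tools** The locality of the Hilbert curve is analyzed in [6]. Letting a function grow along a fractal arc faster than a power of distance is an idea that recalls Whitney's example [13]. The gap amplification in Theorem 1 is that of Alon, Feige, Wigderson, and Zuckerman [1], followed by the standard tensor product with a clique.

## 6 Conclusion

Under the Gaussian kernel, a representative that does not represent itself can still be needed. Forbidding such representatives costs a factor $\Theta((\log n)^{\gamma_d})$ in the worst case in fixed dimension $d$, which is $\Theta((\log n)^{7/8})$ in the plane. In unrestricted dimension the factor is $\Theta(\log^2n)$, and no polynomial-time approximation for the constrained problem achieves a smaller exponent unless P = NP. The best approximation ratio for the constrained problem in fixed dimension remains open.
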